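# SMOOTH BIFUNCTIONS FOR NONSMOOTH MONOTONE OPERATORS: THE SCOPE OF THE D-GAP FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract —** The $D$-gap method of Konnov and Pinyagina needs a smooth bifunction with a partial gradient that is strongly monotone with some constant $\kappa$. We show that, in a Hilbert space, every $L$-Lipschitz, $\tau$-strongly monotone operator, differentiable or not, is generated by such a bifunction for each $\kappa\in(0,\tau)$. For a piecewise linear operator in the plane, $\kappa=\tau$ is impossible. If only the bifunction itself is required to be $\kappa$-strongly monotone and $L\ge4\tau$, the best worst-case Lipschitz constant of its gradient has exact order $L^2/(\tau-\kappa)$. Under the gradient condition, its order lies between this quantity and $L^4/(\tau-\kappa)^3$, and we find the exact order for linear operators with a dominated nonsmooth perturbation. For a second planar operator and any fixed regularization parameters, every monotone generating bifunction with too small a constant has a false stationary point for some feasible segment and linear cost.

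2020 Mathematics Subject Classification: 47H05; 47J20; 49J40; 90C33.

Keywords: equilibrium problems, $D$-gap functions, nonsmooth monotone operators, lower bounds.

## 1. Introduction

Let $E$ be a real Hilbert space, $U\subseteq E$ a nonempty closed convex set, and $f:E\to R$ a continuous convex function. Given a Fréchet differentiable function $h:E\times E\to R$ such that $h(u,u)=0$ and $h(u,\cdot)$ is convex for all $u$, the *equilibrium problem* (EP) asks for $u^*\in U$ with

$$h(u^*,v)+f(v)-f(u^*)\ge0\quad\forall v\in U.\tag{1}$$

Its solutions depend on $h$ only through the operator $H(u)=\nabla_vh(u,u)$ [6, Proposition 2.1]. Conversely, the solution sets for $U=E$ and linear $f$ determine $H$. We call any $h$ as above a *representation* of $H$. Thus, the representations of $H$ are exactly the bifunctions that are interchangeable in (1) for all $U$ and $f$.

The $D$-gap function was introduced for variational inequalities by Peng [12] and developed by Yamashita, Taji and Fukushima [14]. Konnov and Pinyagina [6] used it to turn EP(1) into a smooth unconstrained problem whose stationary points are solutions. Besides smoothness of $h$ and strong monotonicity of $H$, they assumed strong monotonicity of $\nabla_uh(u,\cdot)$. Conditions of this kind are standard in descent methods for EPs (see, e.g., [3, 10]), and Bigi and Passacantando [4] compared them for a *given* bifunction. For nondifferentiable $H$, the $D$-gap theory in [9, 11] uses $\langle H(u),v-u\rangle$ and leads to a nonsmooth merit function. Krauss [7] generated every maximal monotone operator by a skew-symmetric saddle function, which need not be differentiable.

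Our first goal is to find which problems can be brought within the assumptions of [6] by a change of representation. We prove that this is possible precisely when $H$ is Lipschitz and strongly monotone. So these problems have continuously differentiable $D$-gap functions without false stationary points even when $H$ is nonsmooth. The construction rests on an extension theorem of Wells [13].

Our second goal is to find the limits of this improvement by means of lower bounds valid for *all* representations. We give a piecewise linear monotone operator in $R^2$ with no monotone representation. In particular, Krauss's function cannot always be chosen differentiable. The quantitative form of this example is sharp up to an absolute factor. A second example shows that, for monotone representations, the stationarity conclusion of [6] itself forces a large smoothness constant, whatever hypothesis is used to obtain it.

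## 2. Representations and D-gap functions

For $0<\alpha<\beta$, set

$$\mu_\alpha(u)=\max_{v\in U}\{-h(u,v)-f(v)+f(u)-0.5\alpha\|v-u\|^2\},\qquad \psi_{\alpha\beta}=\mu_\alpha-\mu_\beta,$$

and let $v_\alpha(u)$ be the unique maximizer. We keep the labels of the assumptions in [6].

(B1) *For every $u$, the map $\nabla_uh(u,\cdot)$ is strongly monotone with constant $\kappa>0$.*

(B2) *$H$ is strongly monotone with constant $\tau>0$.*

(B3) *$\nabla_uh$ is Lipschitz on bounded subsets of $E\times E$.*

(B4) *$\nabla_vh$ is Lipschitz on $E\times E$.*

Products carry their Hilbert norms. A function is called *$\Lambda$-smooth* if its gradient is globally Lipschitz with constant $\Lambda$. A $\Lambda$-smooth $h$ satisfies (B3) and (B4).

**Proposition 2.1** [6, Theorems 4.1, 5.1 and 6.2]. *Under (B3) and (B4), $\psi_{\alpha\beta}$ is continuously differentiable and*

$$\nabla\psi_{\alpha\beta}(u)=\nabla_uh(u,v_\beta(u))-\nabla_uh(u,v_\alpha(u))+\beta(u-v_\beta(u))-\alpha(u-v_\alpha(u)).\tag{2}$$

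*Under (B1)–(B4), each stationary point of $\psi_{\alpha\beta}$ solves EP(1). The descent algorithm of [6], with sufficiently small parameters $\rho$ and $\gamma$, then converges strongly to the unique solution.*

The results of [6] are stated in Banach spaces. The following standard argument shows that, up to renorming, our setting loses nothing (see [5] for related statements).

**Proposition 2.2.** *If a Banach space $E$ carries an $L$-Lipschitz, $\tau$-strongly monotone map $H:E\to E^*$ with $\tau>0$, then it has an equivalent Hilbert norm.*

*Proof.* For each finite-dimensional subspace $V$, the map $u\mapsto H(u)|_V$ on $V$ has a point of differentiability by Rademacher's theorem. Its symmetrized derivative there is an inner product $b_V$ with $\tau\|\xi\|^2\le b_V(\xi,\xi)\le L\|\xi\|^2$. Take the pointwise limit of $b_V$ along an ultrafilter refining the order filter of these subspaces. It is an inner product on $E$ with the same bounds. $\square$

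We shall also use a weaker condition than (B1), in which $\kappa\ge0$.

(M) *$h(u,v)+h(v,u)\le-\kappa\|v-u\|^2$ for all $u,v\in E$.*

For $\kappa=0$ this says that $h$ is *monotone*, as assumed in the exact penalty theorem of [6]. The next implications are known (cf. [4]).

**Lemma 2.1.** *Condition (B1) implies (M) with the same $\kappa$, and (M) implies*

$$\langle H(u),v-u\rangle\le h(u,v)\le\langle H(v),v-u\rangle-\kappa\|v-u\|^2.\tag{3}$$

*Proof.* Put $w_t=u+t(v-u)$ and $\theta(t)=h(w_t,v)-h(w_t,u)$. By (B1), $\theta'(t)\ge\kappa\|v-u\|^2$. Since $\theta(1)-\theta(0)=-h(v,u)-h(u,v)$, we obtain (M). The left inequality in (3) follows from convexity. Applying it to $h(v,u)$ and using (M) gives the right one. $\square$

By (3), $\kappa$ cannot exceed the best strong monotonicity constant of $H$. We now show that every smaller value is attainable when $H$ is Lipschitz.

## 3. Existence of smooth representations

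We need the following extension theorem of Wells [13] (see also [1, 8]).

**Proposition 3.1.** *Let $S$ be a subset of a Hilbert space $Z$. Suppose that $\varphi:S\to R$ and $g:S\to Z$ satisfy*

$$\varphi(z')\le\varphi(z)+\tfrac12\langle g(z)+g(z'),z'-z\rangle+\tfrac14\|z-z'\|^2-\tfrac14\|g(z)-g(z')\|^2$$

*for all $z,z'\in S$. Then $\varphi$ has a $1$-smooth extension to $Z$ whose gradient equals $g$ on $S$.*

The idea of regarding a Lipschitz map as a normal derivative, used in the next lemma, is taken from work on Kirszbraun's theorem [2].

**Lemma 3.1.** *Let $T:X\to Y$ be a nonexpansive map between Hilbert spaces. There is a $1$-smooth function $m$ on $X\times Y$ such that*

$$m(x,-y)=-m(x,y),\qquad\nabla m(x,0)=(0,T(x)).$$

*Proof.* Take $S=X\times\{0\}$, $\varphi=0$ and $g(x,0)=(0,T(x))$. The inequality in Proposition 3.1 reduces to nonexpansiveness of $T$. If $\tilde m$ is the resulting extension, set $m(x,y)=0.5[\tilde m(x,y)-\tilde m(x,-y)]$. $\square$

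In general $m$ is given by a convex envelope [1], and we do not claim that it is cheap to evaluate. However, if $X=Y$ and $T=\nabla\phi$, one can take

$$m(x,y)=0.5[\phi(x+y)-\phi(x-y)].\tag{4}$$

Its $1$-smoothness follows from the parallelogram identity. Formula (4) covers every nonexpansive map acting coordinatewise in $R^n$.

**Theorem 3.1.** *Let $H$ be $L$-Lipschitz and $\tau$-strongly monotone, and let $0\le\kappa<\tau$. Then $H$ has a $\Lambda$-smooth representation satisfying (M), with $\Lambda\le2L^2/(\tau-\kappa)$.*

*Proof.* Put $\varepsilon=\tau-\kappa$, $\lambda=L^2/(2\varepsilon)$ and $F=H-\kappa I$. For $u,u'\in E$, write $\Delta u=u-u'$ and $\Delta F=F(u)-F(u')$. Then

$$\|\Delta F\|^2\le(L^2-2\kappa\tau+\kappa^2)\|\Delta u\|^2\le L^2\|\Delta u\|^2\le2\lambda\langle\Delta F,\Delta u\rangle.$$

Hence $T=\lambda^{-1}F-I$ is nonexpansive. With $m$ from Lemma 3.1, set

$$h(u,v)=\kappa\langle u,v-u\rangle+\lambda\Big[\tfrac12\|v\|^2-\tfrac12\|u\|^2+2m\Big(\frac{u+v}2,\frac{v-u}2\Big)\Big].$$

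The linear map inside $m$ has norm $1/\sqrt2$, so the last term in the brackets is $1$-smooth. Therefore $h(u,\cdot)$ is convex. The bracket changes sign when $u$ and $v$ are interchanged, which gives $h(u,u)=0$ and (M). Also,

$$\nabla_vh(u,u)=\kappa u+\lambda(u+T(u))=H(u).$$

Finally, $\Lambda\le3\kappa+2\lambda\le2L^2/\varepsilon$, because $\kappa\varepsilon\le\tau^2/4\le L^2/4$. $\square$

To obtain (B1), we first treat operators whose nonsmooth part is dominated by a linear part.

(C) *$H(u)=Bu+A^*T(Cu)$, where $T:X\to Y$ is a nonexpansive map between Hilbert spaces, $B:E\to E$, $C:E\to X$ and $A:E\to Y$ are bounded linear maps, $A\ne0$, and*

$$\langle B\xi,\xi\rangle-\|A\xi\|\,\|C\xi\|\ge\tau\|\xi\|^2\quad\forall\xi\in E.$$

Such an $H$ is $\tau$-strongly monotone. We write $\ell=\|A\|\,\|C\|$.

**Theorem 3.2.** *Let (C) hold and $0<\kappa<\tau$. Then $H$ has a $\Lambda$-smooth representation satisfying (B1), with*

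$$\Lambda\le\frac{2\ell^2}{\tau-\kappa}+2(\tau-\kappa)+3\|B\|.\tag{5}$$

*Proof.* Put $\varepsilon=\tau-\kappa$ and $t=\varepsilon/(2\|A\|^2)$. With $m$ from Lemma 3.1, set

$$h(u,v)=\langle Bu,v-u\rangle+\frac1t\,m\big(Cu,tA(v-u)\big)+\frac t2\|A(v-u)\|^2.\tag{6}$$

Since $m(x,\cdot)+0.5\|\cdot\|^2$ is convex, so is $h(u,\cdot)$. Moreover, $h(u,u)=0$ and $\nabla_vh(u,u)=Bu+A^*T(Cu)$. Thus $h$ represents $H$.

Writing $(m_1,m_2)=\nabla m(Cu,tA(v-u))$, we have

$$\nabla_uh(u,v)=B^*(v-u)-Bu+t^{-1}C^*m_1-A^*m_2-tA^*A(v-u).$$

When $v$ is replaced by $v+\xi$, each of $m_1,m_2$ changes by at most $t\|A\xi\|$ in norm. Hence

$$\langle\nabla_uh(u,v+\xi)-\nabla_uh(u,v),\xi\rangle\ge\langle B\xi,\xi\rangle-\|A\xi\|\,\|C\xi\|-2t\|A\xi\|^2\ge\kappa\|\xi\|^2,$$

which is (B1).

The linear map $(u,v)\mapsto(Cu,tA(v-u))$ has squared norm at most $\|C\|^2+2t^2\|A\|^2$. So the three terms of (6) are smooth with constants $3\|B\|$, $2\ell^2/\varepsilon+\varepsilon$ and $\varepsilon$, respectively. Adding them gives (5). $\square$

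**Theorem 3.3.** *Let $H$ be $L$-Lipschitz and $\tau$-strongly monotone, and let $0<\kappa<\tau$. Then $H$ has a $\Lambda$-smooth representation satisfying (B1), with $\Lambda\le8L^4/(\tau-\kappa)^3$.*

*Proof.* Put $\varepsilon=\tau-\kappa$, $\tau'=\tau-\varepsilon/2$, $\lambda=L^2/\varepsilon$ and $\ell=\lambda-\tau'>0$. The squared Lipschitz constant of $H-\lambda I$ is at most

$$\lambda^2-2\lambda\tau+L^2=\ell^2-(\tau')^2\le\ell^2.$$

Thus (C) holds with constant $\tau'$ for $B=\lambda I$, $A=\ell I$, $C=I$ and $T=(H-\lambda I)/\ell$. Theorem 3.2 gives $\Lambda\le4\ell^2/\varepsilon+\varepsilon+3\lambda$. Since $\ell\le\lambda$ and $\varepsilon\le L$, this is at most $8L^4/\varepsilon^3$. $\square$

**Corollary 3.1.** *An operator has a representation satisfying (B1)–(B4) if and only if it is Lipschitz and strongly monotone. This also holds for operators from a Banach space to its dual.*

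*Proof.* Necessity follows from (B2) and (B4), and sufficiency from Theorem 3.3. Apart from their constants, (B1)–(B4) are invariant under equivalent renorming, so Proposition 2.2 gives the last assertion. $\square$

Consequently, for any EP(1) satisfying only (B2) and (B4), one can replace $h$, independently of $U$ and $f$, so that the solutions are unchanged and all conclusions of Proposition 2.1 hold.

## 4. Lower bounds

From now on, $E=R^2$ and $H=G+\tau I$, where $G$ is monotone and $G(0)=0$. Call $z$ a *null vector* of $G$ if $\langle G(z),z\rangle=0$. For null vectors, the two bounds in (3) nearly coincide at $u=0$. This nearly determines the gradient of every smooth representation satisfying (M).

**Lemma 4.1.** *Let $h$ represent $G+\tau I$ and satisfy (M), where $0\le\kappa\le\tau$, and put $\varepsilon=\tau-\kappa$. Let $v=\sum_i\lambda_iz^i$ be a convex combination of null vectors with $\|z^i\|\le r$, where $r>0$. Set*

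$$a=\nabla_uh(0,v)+\sum_i\lambda_iG(z^i)+(\tau-2\kappa)v,\qquad b=\nabla_vh(0,v).$$

*(i) If $\varepsilon=0$, then $a=b=0$.*

*(ii) If $\varepsilon>0$ and $\nabla h$ is Lipschitz with constant $\Lambda>0$ on the closed ball of radius $(1+\sqrt{2\varepsilon/\Lambda})r$ about the origin, then $\|a\|,\|b\|\le\sqrt{2\Lambda\varepsilon}\,r$.*

*Proof.* By (3), $h(0,\cdot)\ge0$. By (3) and convexity of $h(u,\cdot)$, the function

$$g(u)=\sum_i\lambda_i\big[\langle H(z^i),z^i-u\rangle-\kappa\|z^i-u\|^2\big]-h(u,v)$$

is also nonnegative. We have $\nabla g(0)=-a$ and

$$g(0)+h(0,v)=\varepsilon\sum_i\lambda_i\|z^i\|^2\le\varepsilon r^2.$$

If $\varepsilon=0$, then $g$ is minimal at $0$ and $h(0,\cdot)$ is minimal at $v$. This proves (i).

Otherwise, put $s=\sqrt{2\varepsilon/\Lambda}\,r$. The sum defining $g$ is concave in $u$, so, for $a\ne0$,

$$0\le g(sa/\|a\|)\le g(0)-s\|a\|+0.5\Lambda s^2\le2\varepsilon r^2-s\|a\|.$$

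This is the bound for $a$. The same estimate for $h(0,v-sb/\|b\|)$ gives the bound for $b$. $\square$

Our first example is

$$G_1(u)=\big(\max\{0,\ u_1+2|u_2|\},\ u_2\big).$$

It is continuous, and its linear pieces have norm at most $1+\sqrt2$, so it is Lipschitz with this constant. Its first component is the maximum of $k^2u_1+2ku_2$ over $k\in\{-1,0,1\}$.

To check monotonicity, order two points $u,u'$ so that $\xi=u-u'$ has $\xi_1\ge0$, and let $k$ attain the maximum at $u'$. Then

$$\langle G_1(u)-G_1(u'),\xi\rangle\ge(k^2\xi_1+2k\xi_2)\xi_1+\xi_2^2=(k\xi_1+\xi_2)^2\ge0.$$

**Theorem 4.1.** *Let $\sigma>0$, $\tau\ge0$ and $H=\sigma G_1+\tau I$.*

*(i) No representation of $H$ satisfies (M) with $\kappa=\tau$. In particular, $G_1$ has no monotone representation.*

*(ii) Suppose that a representation satisfies (M) with $0\le\kappa<\tau$, and that its gradient is Lipschitz with constant $\Lambda>0$ near the origin. Then*

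$$\Lambda\ge\frac{\sigma^2}{12(\tau-\kappa)}.$$

*Proof.* For $t>0$, put $z^0=t(-1,0)$ and $z^\pm=t(-1,\pm1)$. Then $G_1(z^0)=0$ and $G_1(z^\pm)=t(1,\pm1)$, so all three vectors are null.

Apply Lemma 4.1 twice at $v=z^0$: first to the single vector $z^0$, and then to $z^0=0.5(z^++z^-)$. The two vectors $a$ differ by $(\sigma t,0)$. They cannot both vanish, which proves (i). In case (ii), for sufficiently small $t$ we obtain

$$\sigma t\le\sqrt{2\Lambda(\tau-\kappa)}\,(t+\sqrt2\,t).$$

It remains to note that $2(1+\sqrt2)^2<12$. $\square$

**Corollary 4.1.** *Let $0\le\kappa<\tau\le L/4$. Let $\Lambda^*$ be the infimum of all $\Lambda$ such that every $L$-Lipschitz, $\tau$-strongly monotone operator on a Hilbert space has a $\Lambda$-smooth representation satisfying (M). Then*

$$\frac{L^2}{140(\tau-\kappa)}\le\Lambda^*\le\frac{2L^2}{\tau-\kappa}.$$

*Proof.* For $\sigma=0.3L$, the operator $\sigma G_1+\tau I$ is $L$-Lipschitz. Combine Theorems 3.1 and 4.1. $\square$

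By Lemma 2.1, Theorem 4.1 also applies under (B1). Thus the range $\kappa<\tau$ in Theorem 3.3 cannot be enlarged. For $L\ge4\tau$, the best worst-case ratio $\Lambda/\kappa$ under (B1) lies between $(L/\tau)^2/35$ and $128(L/\tau)^4$. The first bound uses $\kappa(\tau-\kappa)\le\tau^2/4$, and the second uses $\kappa=\tau/2$.

We have not closed this gap for general operators. We can close it, up to a constant factor, for class (C). Consider

$$G_2(u)=\big(u_1-2u_2+2|u_2|,\ 2u_1+u_2\big).$$

The operator $\sigma G_2+\tau I$ satisfies (C) with

$$B=\tau I+\sigma\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad A\xi=2\sigma\xi_1,\qquad C\xi=\xi_2,\qquad T(x)=|x|,$$

and here $\ell=2\sigma$. The vectors $z^\pm=t(-1,\pm1)$, $t>0$, are again null, since

$$G_2(z^+)=t(-1,-1),\qquad G_2(z^-)=t(3,-3).\tag{7}$$

**Theorem 4.2.** *Let $\sigma>0$ and $0<\kappa\le\tau$. If a representation of $\sigma G_2+\tau I$ satisfies (B1), then $\kappa<\tau$. If, in addition, its gradient is Lipschitz with constant $\Lambda>0$ near the origin, then*

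$$\Lambda\ge\frac{\ell^2}{16(\tau-\kappa)}.$$

*Proof.* Put $\varepsilon=\tau-\kappa$ and $\xi=z^+-z^-=(0,2t)$. By (7), $\langle G_2(z^+)-G_2(z^-),\xi\rangle=4t^2$. For small $t$, (B1) and Lemmas 2.1 and 4.1 give

$$4\kappa t^2\le\langle\nabla_uh(0,z^+)-\nabla_uh(0,z^-),\xi\rangle\le-4(\sigma+\tau-2\kappa)t^2+8t^2\sqrt{\Lambda\varepsilon}.$$

If $\varepsilon=0$, the last term is absent and no Lipschitz assumption is needed, so we get the contradiction $\sigma\le0$. Otherwise, $\sigma+\varepsilon\le2\sqrt{\Lambda\varepsilon}$, and the bound follows. $\square$

Hence the leading term in (5), as $\kappa$ approaches $\tau$, is optimal up to a factor of $32$.

## 5. Stationarity properties

Unlike $G_1$, the operator $G_2$ has smooth monotone representations. Let $m$ be given by (4) with $\phi(x)=0.5x|x|$, and set

$$h_\tau(u,v)=\tau\langle u,v-u\rangle+\tfrac12\|v\|^2-\tfrac12\|u\|^2+2(u_1v_2-u_2v_1)+m(u_2+v_2,\ v_1-u_1).\tag{8}$$

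The last term is $1$-smooth in $v$, so $h_\tau(u,\cdot)$ is convex. Direct computation shows that $h_\tau$ represents $G_2+\tau I$, is $(5+3\tau)$-smooth, and satisfies (M) with $\kappa=\tau$.

One might therefore hope to avoid the cost in Theorem 4.2 by proving the stationarity assertion of Proposition 2.1 under a weaker hypothesis than (B1). For monotone representations, the next result rules this out for every fixed pair of regularization parameters.

**Theorem 5.1.** *For all $0<\alpha<\beta$ there is $c=c(\alpha,\beta)>0$ with the following property. Let $\tau>0$, and let $h$ be any monotone $\Lambda$-smooth representation of $G_2+\tau I$ with $\Lambda\le c/\tau$. Then there are a segment $U$ and a linear function $f$ such that $\nabla\psi_{\alpha\beta}(0)=0$, although $0$ does not solve EP(1).*

*Proof.* Put

$$K=\{x\in R^2\mid|x_2|<-x_1\},\qquad N=\begin{pmatrix}-1&-2\\2&1\end{pmatrix}.$$

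By (7), $N$ agrees with $G_2$ on the two boundary rays of the open cone $K$. Each $x\in K$ is a convex combination of the null vectors $|x_1|(-1,\pm1)$, whose norms are at most $\sqrt2\|x\|$.

Since $\nabla h(u,u)=(-H(u),H(u))$, the operator $H$ is $\Lambda$-Lipschitz. As $H(0)=0$ and $H(1,0)=(1+\tau,2)$, this gives $\Lambda\ge1$ and hence $\tau\le c$. Lemma 4.1 with $\kappa=0$ now yields

$$\|\nabla_uh(0,x)+Nx\|\le\eta\|x\|,\qquad\|\nabla_vh(0,x)\|\le\eta\|x\|\qquad\forall x\in K,\tag{9}$$

where $\eta=c+2\sqrt c$.

We next fix two points and a disc that depend only on $\alpha$ and $\beta$. For each $\gamma>0$,

$$(\gamma I+N)(-1,1)=(-\gamma-1,\gamma-1)\in K.$$

Hence, for $d=(-1,1+\delta)$ with sufficiently small $\delta>0$, both

$$v=(\beta I+N)d\quad\text{and}\quad w^0=(\alpha I+N)d$$

belong to $K$. They satisfy $(\alpha I+N)v=(\beta I+N)w^0$ and $v-w^0=(\beta-\alpha)d$. Therefore

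$$\langle\beta w^0-\alpha v,v-w^0\rangle=\langle N(v-w^0),v-w^0\rangle=(\beta-\alpha)^2\big((1+\delta)^2-1\big)>0.$$

Choose a closed disc $D\subset K$ of positive radius centered at $w^0$, and a number $\omega>0$, such that

$$\langle\beta w-\alpha v,v-w\rangle\ge\omega\quad\forall w\in D.\tag{10}$$

Now consider the continuous map

$$Q(w)=\beta w-\nabla_uh(0,w)-\alpha v+\nabla_uh(0,v),\qquad w\in D.$$

By (9),

$$Q(w)=(\beta I+N)(w-w^0)+e(w),\qquad\|e(w)\|\le\eta(\|v\|+\|w\|).$$

The matrix $\beta I+N$ has determinant $\beta^2+3>0$. We choose $c$, depending only on $\alpha$ and $\beta$, so small that the map

$$w\mapsto w^0-(\beta I+N)^{-1}e(w)$$

sends $D$ into itself and $\eta(\|v\|+\|w\|)\|v-w\|<\omega$ on $D$. Brouwer's theorem then gives $w\in D$ with $Q(w)=0$.

Set $p=\nabla_vh(0,v)+\alpha v$ and $q=\nabla_vh(0,w)+\beta w$. By (9), (10) and the choice of $c$,

$$\langle q-p,v-w\rangle>0.\tag{11}$$

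Let $U$ be the segment $[v,w]$, and let $f(x)=-0.5\langle p+q,x\rangle$. The gradient of $h(0,\cdot)+f+0.5\alpha\|\cdot\|^2$ at $v$ is $0.5(p-q)$. By (11), $v$ minimizes this strongly convex function on $U$, that is, $v_\alpha(0)=v$. With $\beta$ in place of $\alpha$, the gradient at $w$ is $0.5(q-p)$, and (11) gives $v_\beta(0)=w$.

It follows from (2) that $\nabla\psi_{\alpha\beta}(0)=-Q(w)=0$. But $U\subset K$, so $0\notin U$ and $0$ is not a solution. $\square$

**Corollary 5.1.** *Fix $0<\alpha<\beta$.*

*(i) The stationarity assertion of Proposition 2.1 becomes false if (B1) is replaced by (M) with $\kappa>0$.*

*(ii) Consider the monotone representations of $G_2+\tau I$ for which, for all $U$ and $f$, every stationary point of $\psi_{\alpha\beta}$ solves EP(1). As $\tau\to0$, the infimum of their smoothness constants lies between $c(\alpha,\beta)/\tau$ and $16/\tau+O(1)$.*

*Proof.* For (i), apply Theorem 5.1 to (8), choosing $\tau>0$ with $(5+3\tau)\tau\le c$. The lower bound in (ii) is Theorem 5.1. For the upper bound, use Theorem 3.2 with $\ell=2$ and $\kappa=\tau/2$, together with Lemma 2.1 and Proposition 2.1. $\square$
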